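\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Shape of the Set of Possible Models and the Optimal Number of Imputations in Learning with Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the missing entries of a training set are only known to lie in intervals, a learning algorithm determines a set of possible models. The IPUB method of Hanada, Takada, Sakuma and Takeuchi encloses this set in a ball whose radius scales as the square root of the interval widths. Such a bound would allow a single missing entry to sweep out a space-filling curve of models. In this paper, we determine which shapes actually occur. Regard the $M$ missing entries as edges between rows and columns, and let $r$ be the size of a spanning forest. For every convex loss and strongly convex penalty, the set of possible models is a Lipschitz image of an $r$-dimensional cube. With the $L_2$ penalty, the Lipschitz constant is at most a polynomial in $r$ times the largest IPUB radius, whatever the observed data. Conversely, for every missing pattern, every Lipschitz image of the cube is a limit of projections of such sets, both for the support vector machine (SVM) and for logistic regression. We then determine the worst-case number of imputations needed to recover prediction intervals to a fraction $\epsilon$ of that radius. It is of order $\epsilon^{-2M}$ for imputations drawn from a bounded density, $\epsilon^{-(r+m)}$ for the best fixed design, where $m$ is the number of incomplete rows, and $\epsilon^{-r}$ for a new adaptive method, which is optimal.
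\end{abstract}

\section{Introduction}

We study linear prediction models trained on a matrix with $M$ missing entries, each known to lie in an interval. Every way of filling in these entries gives a trained model. The set $\cW^*$ of all these models determines the interval of possible predictions at each test input.

There are two common ways to describe $\cW^*$. \emph{Multiple imputation (MI)} \cite{rubin} works from the inside, by training on $T$ completed matrices. The \emph{Interval-based Prediction Uncertainty Bounding (IPUB)} method \cite{ipub} works from the outside: it trains once and converts a duality gap into a ball containing $\cW^*$. One motivation given in \cite{ipub} is that MI may need a large $T$. How large depends on the shape of $\cW^*$.

The IPUB radius suggests that this shape could be very rough. Shrinking the intervals by a factor $h$ generally shrinks the radius only by $\sqrt h$, and for an SVM the true diameter can behave in the same way. A map with this modulus of continuity can send an interval onto a square, as Hilbert's curve does, and $M$ intervals onto a cube of dimension $2M$. We therefore ask: \emph{which shapes can $\cW^*$ take inside the IPUB ball?}

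The answer depends on the missing pattern through one number. Form the bipartite graph whose vertices are the incomplete rows and columns and whose edges are the missing entries. Let $r$ be the number of edges in a spanning forest. We show that, up to projections and limits, the possible shapes are exactly the Lipschitz images of $[0,1]^r$. One missing entry can thus draw any figure of finite length, but it cannot fill a square.

The proof gives a rule for choosing imputations and identifies the value of $T$; see Table~\ref{tb:main}. The upper bounds need no smoothness of the loss, and they do not depend on the numbers of complete rows and columns or on a condition number.

\begin{table}[h]
\caption{Worst-case number of imputations for recovering prediction intervals to within $\epsilon$ times the largest IPUB radius, for the SVM and for logistic regression. There are $m$ incomplete rows. Constants depend only on the missing pattern and, in the first line, on the density bound.}
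\label{tb:main}
\centering
\begin{tabular}{lcc}
\hline
Choice of imputations & Any pattern & An $m\times m$ missing block\\
\hline
Drawn from a bounded density & $\Theta(\epsilon^{-2M})$ & $\Theta(\epsilon^{-2m^2})$\\
Best fixed design & $\Theta(\epsilon^{-(r+m)})$ & $\Theta(\epsilon^{-(3m-1)})$\\
Best adaptive choice & $\Theta(\epsilon^{-r})$ & $\Theta(\epsilon^{-(2m-1)})$\\
\hline
\end{tabular}
\end{table}

\subsection{Related works and our contributions}

Work after \cite{ipub} has mainly sought better enclosures and certificates. Zhu et al.\ \cite{zorro} enclose the possible ridge models in a zonotope. Zhen et al.\ \cite{zhen} test whether one model is optimal, or nearly so, for all completions. Li \cite{li} certifies the worst-case regret of a ridge model, and shows that it is attained with at most one interior entry per row. The closest work on choosing imputations is that of Battey and Cox \cite{battey} and Dunias \cite{dunias}, who use factorial designs of imputations in regression. The error bound in \cite{dunias} involves second derivatives of the training map over the whole box. For the SVM these need not exist.

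The number of solutions needed to follow a convex problem over a set of hyperparameters, with accuracy measured in objective value, is studied in \cite{giesen,gamut}. Our parameters instead sit inside a possibly nonsmooth loss. There the classical sensitivity estimate is H\"older continuity of order $1/2$ \cite{gfrerer}, which leads to the exponent $2M$. Working on each smooth piece separately gives constants that grow with the data, and already SVM regularization paths can have exponentially many pieces \cite{gjm}.

Our contributions are the characterization of the shapes and the three pairs of matching bounds in Table~\ref{tb:main}. To our knowledge, neither has appeared before. The tools are classical. Our change of variables is Minty's parametrization of a monotone graph \cite{minty,aa}, applied to the optimal value as a function of the missing entries. The point is that it makes the \emph{trained model} Lipschitz as well. The forests are the bases of a transportation problem; a related combinatorial description is known for skew-symmetric interval linear systems \cite{hladik}. The lower bounds use convex interpolation, in the spirit of \cite{thg}, and exact penalties.

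\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $[s]_+=\max\{s,0\}$, and $\one$ for the all-ones vector. The conjugate of a convex function $\phi$ is $\phi^*$. For maps defined on $[0,1]^r$, $\mathrm{Lip}$ denotes the Lipschitz constant from $\|\cdot\|_\infty$ to $\|\cdot\|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the missing pattern and on nothing else.

\section{Problem Setup and Technical Preliminaries}

\subsection{Problem Setup}

For an $n\times d$ matrix $X$, the training objective is
\[
P_X(w)=\frac1n\sum_{i=1}^n\ell(y_i,(Xw)_i)+\rho(w),
\]
where each $\ell(y_i,\cdot):\RR\to\RR$ is convex and $\rho:\RR^d\to\RR$ is $\lambda$-strongly convex. \emph{SVM} and \emph{logistic} instances have the losses $[1-ys]_+$ and $\log(1+e^{-ys})$, respectively, and the $L_2$ penalty $\rho(w)=\frac\lambda2\|w\|^2$.

Let $\cM\neq\emptyset$ be the set of missing positions and $M=|\cM|$. Entry $(i,j)\in\cM$ ranges over $[\underline x_{ij},\underline x_{ij}+\delta_{ij}]$ with $\delta_{ij}>0$; put $\delta_{ij}=0$ elsewhere. An \emph{imputation} is a point $t\in Q:=[0,1]^{\cM}$. It gives the matrix $X(t)$ whose missing entries are $\underline x_{ij}+\delta_{ij}t_{ij}$. We write
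\[
w(t)=\argmin_w P_{X(t)}(w),\qquad \cW^*=w(Q).
\]
The \emph{prediction interval} at $x\in\RR^d$ is $\{w^\top x\mid w\in\cW^*\}$. A monotone link function can be applied to its endpoints afterwards.

Let $\cI$ and $\cJ$ be the sets of incomplete rows and columns, and $m=|\cI|$. The \emph{rank} of the pattern is
\[
r=|\cI|+|\cJ|-(\text{number of components of the graph }(\cI\sqcup\cJ,\cM)).
\]
Then $|\cI|,|\cJ|\le r\le M\le r^2$. An instance with pattern $\cM$ may have any number of complete rows and columns.

\subsection{Technical Preliminaries for the IPUB Radius}

We call $(w,a)\in\RR^d\times\RR^n$ a \emph{KKT pair at $t$} if
\begin{equation}\label{eq:kkt}
X(t)^\top a\in\partial\rho(w),\qquad -na_i\in\partial\ell(y_i,(X(t)w)_i)\quad\text{for all }i.
\end{equation}
This holds exactly when $w=w(t)$ and $\alpha=na$ maximizes the dual objective
$D_X(\alpha)=-\frac1n\sum_i\ell^*(y_i,-\alpha_i)-\rho^*(X^\top\alpha/n)$ at $X=X(t)$. KKT pairs exist at every $t$ and are bounded uniformly in $t$.

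From any KKT pair, IPUB forms
\[
\Delta=\max_{s\in Q}P_{X(s)}(w)-\min_{s\in Q}D_{X(s)}(na).
\]
For penalties that are sums over coordinates, the ball with center $w$ and radius $\sqrt{2\Delta/\lambda}$ contains $\cW^*$ \cite[Theorem~1]{ipub}. Let $R_*$ be the supremum of this radius over all $t$ and all KKT pairs. We call it the \emph{largest IPUB radius}, and ignore the trivial case $R_*=0$. The following notion extends it to all our penalties.

\begin{definition}[Scale]
A number $R>0$ is a \emph{scale} of the instance if every KKT pair at every $t\in Q$ satisfies
\begin{equation}\label{eq:scale}
\sum_{i,j}\delta_{ij}|a_iw_j|\le\frac{\lambda R^2}{2},\qquad
\sum_j\Bigl(\sum_i\delta_{ij}|a_i|\Bigr)^2\le4\lambda^2R^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lm:scale}
With the $L_2$ penalty and any convex loss, $R_*$ is a scale.
\end{lemma}

For SVM and logistic instances, a possibly larger scale can be computed in $O(M)$ operations after one IPUB run with center $w'$. It suffices to insert $|a_i|\le1/n$ and $|w_j|\le|w_j'|+\sqrt{2\Delta/\lambda}$ into \eqref{eq:scale}.

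\section{Proposed Method}\label{sec:method}

Fix an instance and a scale $R$. All proofs are given in Appendix~\ref{sec:proof}. We parametrize $\cW^*$ in two steps.

\medskip
\noindent{\bf step 1}. Replace $Q$ by a family of its $r$-dimensional faces.

\noindent{\bf step 2}. Change variables so that training becomes a Lipschitz map.

\subsection{Step 1}

A \emph{forest face} of $Q$ is a face whose free coordinates form a spanning forest of the missing pattern. All other entries are fixed at endpoints of their intervals.

\begin{lemma}\label{lm:forest}
There is an explicit family $\cF$ of at most $(6r)^r$ forest faces, depending only on $\cM$, such that $\cW^*=\bigcup_{F\in\cF}w(F)$ for every instance with pattern $\cM$.
\end{lemma}

The reason is that \eqref{eq:kkt} involves $X$ only through $Xw$ and $X^\top a$. The entries around a cycle can be moved together without changing either vector.

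\subsection{Step 2}

Let $V(t)=P_{X(t)}(w(t))/(\lambda R^2)$ be the normalized optimal value. For $\zeta\in Q$ put $c(\zeta)=\frac{11}{10}\zeta-\frac1{20}\one$ and
\begin{equation}\label{eq:prox}
H_\zeta(t)=V(t)+5\|t-c(\zeta)\|^2,\qquad \pi(\zeta)=\argmin_{t\in Q}H_\zeta(t).
\end{equation}
Thus the imputed values are trained together with the model, under a quadratic penalty that pulls them toward the target $c(\zeta)$.

\begin{theorem}\label{th:regular}
The following hold for every instance.
\begin{enumerate}
\item[(a)] For $s,t\in Q$ we have $\|w(s)-w(t)\|^2\le18R^2\|s-t\|_\infty$. The curve $\theta\mapsto w(t+\theta(s-t))$ is absolutely continuous, and
\[
\int_0^1\Bigl\|\frac{d}{d\theta}w(t+\theta(s-t))\Bigr\|^2d\theta\le18R^2 .
\]
\item[(b)] Each $H_\zeta$ is strongly convex and has a unique minimizer. We have $\pi(F)\supseteq F$ for every face $F$ of $Q$, and
\[
\|w(\pi(\zeta))-w(\pi(\zeta'))\|\le11R\|\zeta-\zeta'\|\qquad(\zeta,\zeta'\in Q).
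\]
\end{enumerate}
\end{theorem}

The constants here are absolute. In particular, however many entries are missing, the model travels a distance less than $5R$ along any segment of imputations. Combining the two steps gives the first half of the characterization.

\begin{theorem}\label{th:shape}
There is a map $\Phi:[0,1]^r\to\RR^d$ with $\Phi([0,1]^r)=\cW^*$ and $\mathrm{Lip}(\Phi)\le132r^2R$.
\end{theorem}

\subsection{Prediction Bounds}

An \emph{imputation scheme} outputs $t^1,\dots,t^T\in Q$, possibly at random, before the test input is given. It is \emph{$\epsilon$-accurate} if, for each $x$, with probability at least $1/2$ both $\min_lw(t^l)^\top x$ and $\max_lw(t^l)^\top x$ are within $\epsilon R\|x\|$ of the corresponding endpoints of the prediction interval. It is a \emph{fixed design} if the law of $(t^1,\dots,t^T)$ depends only on $\cM$ and $\epsilon$.

\begin{algorithm}[h]
\caption{Adaptive imputation}\label{alg}
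\begin{algorithmic}[1]
\STATE {\bf Input} an instance, a scale $R$, and $\epsilon\in(0,1]$
\STATE Divide each $F\in\cF$ into $L^r$ equal cubes, where $L=\lceil11\sqrt r/\epsilon\rceil$
\FORALL{centers $\zeta$ of these cubes}
\STATE Find $t_\zeta\in Q$ with $H_\zeta(t_\zeta)\le\min_Q H_\zeta+\epsilon^2/16$
\ENDFOR
\STATE {\bf Return} the imputations $t_\zeta$ and the models $w(t_\zeta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For $\epsilon\in(0,1]$, each of the following is $\epsilon$-accurate on every instance.
\begin{enumerate}
\item[(a)] $\lceil3(18/\epsilon^2)^M\rceil$ independent uniform imputations.
\item[(b)] An explicit deterministic fixed design of size $O(\epsilon^{-(r+m)})$.
\item[(c)] Algorithm~\ref{alg}. It returns at most $(72r^{3/2}/\epsilon)^r$ imputations, each found with $O(M^2\log(2M/\epsilon))$ ordinary trainings, that is, computations of a KKT pair.
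\end{enumerate}
In (b) and (c), every model in $\cW^*$ is within $\epsilon R$ of a returned model.
\end{theorem}

Hence in (b) and (c), widening the range of the returned predictions by $\epsilon R\|x\|$ on each side gives guaranteed bounds for all $x$ at once.

\section{Optimality}

We now show that Lipschitz regularity in $r$ variables is the only restriction on the shape.

\begin{theorem}\label{th:universal}
Let $\cM$ be any pattern of rank $r$. Let $\Phi:[0,1]^r\to\RR^k$ satisfy $\mathrm{Lip}(\Phi)\le\Lambda$, and let $\Lambda,\eta>0$. There is an SVM instance with pattern $\cM$ and $R_*\le192r^3\Lambda$ such that the projection of $\cW^*$ onto $k$ of its coordinates is within Hausdorff distance $\eta$ of $\Phi([0,1]^r)$. The same holds for logistic instances.
\end{theorem}

\begin{corollary}\label{co:iff}
Fix $\cM$. For a nonempty compact set $C\subset\RR^k$, the following are equivalent.
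\begin{enumerate}
\item[(i)] $C$ is a Hausdorff limit of coordinate projections of the sets $\cW^*$ of SVM instances with pattern $\cM$ and uniformly bounded $R_*$.
\item[(ii)] The same holds for logistic instances.
\item[(iii)] $C$ is a Lipschitz image of $[0,1]^r$.
\end{enumerate}
\end{corollary}

A coordinate projection is the set of possible joint predictions at $k$ orthonormal test inputs. For $M=1$, the sets in Corollary~\ref{co:iff} are exactly the curves of finite length. The same construction shows that all three exponents in Theorem~\ref{th:upper} are optimal.

\begin{theorem}\label{th:lower}
Fix $\cM$ and let $\epsilon$ be sufficiently small. Suppose that a scheme with $T$ imputations is $\epsilon$-accurate, with $R=R_*$, on all SVM instances with pattern $\cM$, or on all logistic ones.
\begin{enumerate}
\item[(a)] If each $t^l$ has a density on $Q$ bounded by $\kappa$, then $T=\Omega(\epsilon^{-2M}/\kappa)$. The densities may depend on the data.
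\item[(b)] If the scheme is a fixed design, then $T=\Omega(\epsilon^{-(r+m)})$.
\item[(c)] In all cases, $T=\Omega(\epsilon^{-r})$.
\end{enumerate}
\end{theorem}

For $M=1$, the instances used in (a) have $R_*\le4$ and move the model by at least $\gamma/16$ while $t$ moves by $\gamma^2$, for arbitrarily small $\gamma$. So the square root in IPUB is sometimes attained, and the power $2$ in the integral of Theorem~\ref{th:regular}(a) cannot be increased.

\section{Conclusion}

Measured against the largest IPUB radius, the possible models form a Lipschitz image of a cube whose dimension is the rank of the missing pattern, and every such image occurs in the limit. This fixes the number of imputations required by random, fixed and adaptive schemes. These are worst-case statements: the size and conditioning of our hard instances vary with $\epsilon$, and a particular smooth problem may need fewer imputations. The upper bounds cover the squared loss, but we do not claim the lower bounds for it.

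\appendix
\section*{Appendix}
\section{Proofs}\label{sec:proof}

\subsection{Upper bounds}

In this subsection, $E=X(s)-X(t)$ for the imputations $s,t$ under discussion. We begin with the inequality behind Step~2.

\begin{lemma}\label{lm:key}
Let $(w(t),a)$ be a KKT pair at $t$, and define $g\in\RR^\cM$ by $g_{ij}=-\delta_{ij}a_iw_j(t)/(\lambda R^2)$. Then $\|g\|_1\le1/2$, and for all $s\in Q$,
\begin{align}
\lambda R^2(V(s)-V(t))&\ge-a^\top Ew(s)+\tfrac\lambda2\|w(s)-w(t)\|^2,\label{eq:key0}\\
V(s)-V(t)&\ge g^\top(s-t)-4\|s-t\|_\infty^2+\frac{\|w(s)-w(t)\|^2}{4R^2}.\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Pass from $(X(t),w(t))$ to $(X(s),w(s))$. By \eqref{eq:kkt}, the average loss increases by at least $-a^\top(X(s)w(s)-X(t)w(t))$. The penalty increases by at least $a^\top X(t)(w(s)-w(t))+\frac\lambda2\|w(s)-w(t)\|^2$. Their sum gives \eqref{eq:key0}.

By \eqref{eq:scale}, $\|g\|_1\le1/2$ and $\|E^\top a\|\le2\lambda R\|s-t\|_\infty$. Now \eqref{eq:key} follows from $-a^\top Ew(t)=\lambda R^2g^\top(s-t)$ and
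\[
a^\top E(w(s)-w(t))\le\tfrac1\lambda\|E^\top a\|^2+\tfrac\lambda4\|w(s)-w(t)\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:scale}]
Let $(w,a)$ be a KKT pair at $t$, so that $X(t)^\top a=\lambda w$. Then
\begin{equation}\label{eq:gapparts}
\begin{aligned}
P_{X(s)}(w)-P_{X(t)}(w)&\ge-a^\top Ew,\\
D_{X(t)}(na)-D_{X(s)}(na)&=a^\top Ew+\|E^\top a\|^2/(2\lambda).
\end{aligned}
\end{equation}
By strong duality, $\Delta$ is the sum of the maxima over $s$ of the two left-hand sides. Dropping the square gives
$\Delta\ge\max_sa^\top Ew-\min_sa^\top Ew=\sum\delta_{ij}|a_iw_j|$.

Using the same $s$ in both lines gives $\Delta\ge\max_s\|E^\top a\|^2/(2\lambda)$. The coordinates $(E^\top a)_j$ range independently over intervals of lengths $\sum_i\delta_{ij}|a_i|$. Hence $\Delta\ge\sum_j(\sum_i\delta_{ij}|a_i|)^2/(8\lambda)$. Since $\Delta\le\lambda R_*^2/2$, both parts of \eqref{eq:scale} follow.
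\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:forest}]
We construct $\cF$ so that, for arbitrary $t\in Q$, $w\in\RR^d$ and $a\in\RR^n$, some $s$ on a face in $\cF$ satisfies
\begin{equation}\label{eq:same}
Ew=0,\qquad E^\top a=0 .
\end{equation}
A KKT pair at $t$ is then a KKT pair at $s$, which proves the lemma.

First suppose that $\mu_{ij}:=\delta_{ij}a_iw_j$ is nonzero for all $(i,j)\in\cM$. Then \eqref{eq:same} says that the numbers $\mu_e(s_e-t_e)$ sum to zero over the edges at each vertex. Number the edges $1,\dots,M$, and minimize $\sum_e\eta^es_e$ over $s\in Q$ subject to these equations, for a small $\eta>0$. This linear program is feasible and bounded, so it has an optimal basis. In the corresponding solution, a nonbasic variable equals $0$ if its reduced cost is positive and $1$ if it is negative.

The bases of the incidence matrix of a bipartite graph are its spanning forests. A nonbasic edge $e$ closes a cycle with the basis. Let $\chi_f=\pm1$ alternate around this cycle, with $\chi_e=1$. The reduced cost of $e$ is $\sum_f\eta^f\chi_f\mu_e/\mu_f$, summed over the cycle. For $\eta$ small enough, every such sum has the sign of its term with the least $f$.

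So $s$ lies on a forest face determined by the forest and the signs of $\mu$. Let $\cF$ consist of all faces obtained by this rule. Negating all $a_i$ and $w_j$ in one component leaves $\mu$ unchanged, so $\mu$ has at most $2^r$ sign patterns. As $M\le r^2$, we get $|\cF|\le2^r\binom Mr\le(6r)^r$.

For general $(w,a)$, approximate it by pairs without zero coordinates, keeping $t$ fixed. Along a subsequence the face is constant and the points $s$ converge. The limit satisfies \eqref{eq:same}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:regular}]
Choose a KKT pair at each $t$, and let $g_t$ be the vector of Lemma~\ref{lm:key}.

(a) Adding \eqref{eq:key} to the same inequality with $s,t$ exchanged gives
\begin{equation}\label{eq:mono}
\frac{\|w(s)-w(t)\|^2}{2R^2}\le(g_s-g_t)^\top(s-t)+8\|s-t\|_\infty^2 .
\end{equation}
The right-hand side is at most $9\|s-t\|_\infty$, which is the first claim. Next take $0=\theta_0<\dots<\theta_N=1$ and $t_l=t+\theta_l(s-t)$. Apply \eqref{eq:mono} to consecutive points, divide by $\theta_l-\theta_{l-1}$, and sum. The terms in $g$ telescope:
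\[
\sum_l\frac{\|w(t_l)-w(t_{l-1})\|^2}{\theta_l-\theta_{l-1}}\le2R^2\bigl((g_s-g_t)^\top(s-t)+8\bigr)\le18R^2 .
\]
By F.~Riesz's criterion, such a bound over all partitions implies absolute continuity and the same bound on the integral.

(b) By \eqref{eq:key}, $V$ is lower semicontinuous, so $H_\zeta$ has a minimizer. Put
\[
\mathsf d(s,t)^2=\|s-t\|^2+\|w(s)-w(t)\|^2/(4R^2).
\]
Apply \eqref{eq:key} at $t_\theta=(1-\theta)t+\theta s$, once toward $t$ and once toward $s$, and average with weights $1-\theta$ and $\theta$. The linear terms cancel. For any vectors $p,q,b$ we have
\[
(1-\theta)\|p-b\|^2+\theta\|q-b\|^2=\|(1-\theta)p+\theta q-b\|^2+\theta(1-\theta)\|p-q\|^2 .
\]
Using this identity for the models and for the quadratic term of $H_\zeta$, we get
\[
(1-\theta)H_\zeta(t)+\theta H_\zeta(s)\ge H_\zeta(t_\theta)+\theta(1-\theta)\,\mathsf d(s,t)^2 .
\]
Thus $H_\zeta$ is strongly convex. Taking $t=\pi(\zeta)$ and letting $\theta\downarrow0$ gives
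\begin{equation}\label{eq:growth}
H_\zeta(s)-H_\zeta(\pi(\zeta))\ge\mathsf d(s,\pi(\zeta))^2\qquad(s\in Q).
\end{equation}
Let $t=\pi(\zeta)$ and $s=\pi(\zeta')$. Adding \eqref{eq:growth} for $\zeta$ and for $\zeta'$ cancels $V$ and leaves
\[
2\,\mathsf d(s,t)^2\le10(s-t)^\top(c(\zeta')-c(\zeta))\le11\,\mathsf d(s,t)\|\zeta-\zeta'\| .
\]
Since $\|w(s)-w(t)\|\le2R\,\mathsf d(s,t)$, the Lipschitz bound follows.

Finally, \eqref{eq:key} shows that $g_t+10(t-c(\zeta))$ is a subgradient of $H_\zeta$ on $Q$ at $t$. Given $t\in F$, choose $\zeta\in F$ with $c(\zeta)_e=t_e+g_{t,e}/10$ for every free coordinate $e$. This is possible because $|g_{t,e}|\le1/2$. The subgradient then vanishes in the free coordinates. It equals $g_{t,e}+\frac12\ge0$ in those fixed at $0$, and $g_{t,e}-\frac12\le0$ in those fixed at $1$. Hence $t=\pi(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
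Divide $[0,1]^r$ into $(6r)^r$ equal cubes. In each, take the concentric cube of side $1/(12r)$. Map these small cubes onto faces in $\cF$ by dilation, using every face. Distinct small cubes are at $\ell_\infty$ distance at least $1/(12r)$, and $Q$ has $\ell_\infty$ diameter $1$. So this map is $12r$-Lipschitz from $\ell_\infty$ to $\ell_\infty$. Extend each coordinate with the same constant by McShane's theorem, and clip it to $[0,1]$. This gives $\phi:[0,1]^r\to Q$.

By Lemma~\ref{lm:forest} and Theorem~\ref{th:regular}(b), the map $\Phi=w\circ\pi\circ\phi$ has image $\cW^*$, and $\mathrm{Lip}(\Phi)\le11R\cdot\sqrt M\cdot12r\le132r^2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Let $t$ attain an endpoint of the prediction interval. The set of $s\in Q$ with $\|s-t\|_\infty\le\epsilon^2/18$ has volume at least $(\epsilon^2/18)^M$, and on it $\|w(s)-w(t)\|\le\epsilon R$. The failure probability for the two endpoints is at most $2e^{-3}<1/2$.

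(b) Let $h=1/\lceil5/\epsilon\rceil$. On each $F\in\cF$, take all points whose coordinates are multiples of $h$, except that one free coordinate in each row may be any multiple of $h^2$. Every incomplete row has a free coordinate, so there are $O(h^{-(r-m)}h^{-2m})$ such points.

By Lemma~\ref{lm:forest} it suffices to approximate $w(t)$ for $t\in F\in\cF$. For each $i\in\cI$, take a closed cell of the $h$-grid containing the free coordinates of $t$ in row $i$. Intersect it with $\{\sum_j\delta_{ij}w_j(t)(s_{ij}-t_{ij})=0\}$. The result is a nonempty polytope, and each of its vertices has at most one coordinate off the $h$-grid. Choose a vertex and round that coordinate to a multiple of $h^2$ within the cell. This gives a design point $s$ with
\[
\|s-t\|_\infty\le h,\qquad|(Ew(t))_i|\le h^2\sum_j\delta_{ij}|w_j(t)|\quad\text{for all }i.
\]
Let $a,a'$ be KKT multipliers at $t,s$, and $Z=\|w(s)-w(t)\|$. Adding \eqref{eq:key0} in both directions yields
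\[
\lambda Z^2\le a^\top E(w(s)-w(t))+a^\top Ew(t)-a'^\top Ew(t).
\]
By \eqref{eq:scale}, the three terms are at most $2\lambda RhZ$, $h^2\lambda R^2/2$ and $h^2(\lambda R^2/2+2\lambda RZ)$. For the last we used $|w_j(t)|\le|w_j(s)|+|w_j(s)-w_j(t)|$ and the Cauchy--Schwarz inequality. So $Z^2\le4hRZ+h^2R^2$, and $Z\le5hR\le\epsilon R$.

(c) Every point of a face in $\cF$ is within $\sqrt r/(2L)$ of a center. By Lemma~\ref{lm:forest} and Theorem~\ref{th:regular}(b), every model is therefore within $\epsilon R/2$ of $w(\pi(\zeta))$ for some center $\zeta$. By \eqref{eq:growth}, $\|w(t_\zeta)-w(\pi(\zeta))\|\le\epsilon R/2$. There are at most $(6rL)^r\le(72r^{3/2}/\epsilon)^r$ centers.

One training at $t$ gives the value $H_\zeta(t)$ and the subgradient $g_t+10(t-c(\zeta))$. By \eqref{eq:key}, the oscillation of $V$ on $Q$ is at most $9/2$, so that of $H_\zeta$ is at most $11M$. On the cube $Q$, the ellipsoid method minimizes a convex function to within a fraction $\tau$ of its oscillation with $O(M^2\log(2M/\tau))$ such queries \cite[Section~2.2]{bubeck}. Take $\tau=\epsilon^2/(176M)$.
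\end{proof}

\subsection{Lower bounds}

All our hard instances come from one small problem. Choose intervals contained in $[0,1]$ for the missing entries $x_{ij}(t)$, reference values $x^0_{ij}$ in these intervals, and $\gamma\in(0,1]$. In this subsection $E\in\RR^{\cI\times\cJ}$ has entries $x_{ij}(t)-x^0_{ij}$ on $\cM$ and zeros elsewhere. For $u\in\RR^\cJ$ and $v\in\RR^\cI$ write $p=(u-\one,v)$. Let $p(t)$ minimize
\begin{equation}\label{eq:base}
\|p\|^2+\sum_{i\in\cI}\bigl[\gamma^2/4-\gamma v_i-(Eu)_i\bigr]_+ .
\end{equation}
Its optimality conditions are
\begin{equation}\label{eq:basekkt}
2(u-\one)=E^\top\beta,\qquad2v=\gamma\beta,
\end{equation}
where $\beta_i\in[0,1]$ is a subgradient of $[\,\cdot\,]_+$ at the $i$-th argument. The next lemma shows that complete rows can compute any bounded $1$-Lipschitz function of $p(t)$ while the IPUB radius stays bounded.

\begin{lemma}\label{lm:simulate}
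Let $\Psi:\RR^\cJ\times\RR^\cI\to\RR^k$ be bounded and $1$-Lipschitz in the Euclidean norms, and let $\eta\in(0,1]$. There are an SVM instance and a logistic instance, each with pattern $\cM$ and $R_*\le4M$, in which $k$ coordinates $z(t)$ of $w(t)$ satisfy $\|z(t)-\Psi(p(t))\|\le\eta$ for all $t\in Q$.
\end{lemma}

\begin{proof}
We use the following fact twice. Let $f_1$ be $1$-strongly convex, and let a convex $f_2$ differ from $f_1$ by at most $b^2/8$ on the ball of radius $b$ about the minimizer of $f_1$. Then every minimizer of $f_2$ lies in that ball. Indeed, $f_2$ is larger on its boundary than at its center.

\emph{An exact convex problem.} Define
\[
\Gamma(p,z)=\|p\|^2+\tfrac12\sup_q\bigl\{\|z-\Psi(q)\|^2-\|p-q\|^2\bigr\}.
\]
Taking $q=p$ gives $\Gamma(p,z)\ge\|p\|^2+\frac12\|z-\Psi(p)\|^2$. The Lipschitz condition gives $\Gamma(p,\Psi(p))=\|p\|^2$. So if $\|p\|^2$ in \eqref{eq:base} is replaced by $\Gamma(p,z)$, the minimizer becomes $(p(t),\Psi(p(t)))$. Moreover,
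\[
\Gamma(p,z)-\tfrac12\|p\|^2-\tfrac12\|z\|^2=\sup_q\bigl\{p^\top q-z^\top\Psi(q)+\tfrac12\|\Psi(q)\|^2-\tfrac12\|q\|^2\bigr\}
\]
is finite and convex. In the variable $\omega=(u,v,z)$, the new objective therefore has the form
\begin{equation}\label{eq:ideal}
\tfrac12\|\omega\|^2+f(\omega)+\sum_{i\in\cI}\Bigl[b_i(\omega)-\sum_{j:(i,j)\in\cM}x_{ij}(t)u_j\Bigr]_+ .
\end{equation}
Here $f$ is finite and convex, each $b_i$ is affine, and neither depends on $t$. Fix a ball $B$ containing the unit neighborhoods of all its minimizers, $t\in Q$.

\emph{Linear constraints.} Choose a maximum $\tilde f$ of finitely many affine functions that is uniformly close to $f$ on $B$. Adding a constant to both, assume $\tilde f>0$ on $B$. For a large $K$, introduce coordinates $w_0,\tau,(\sigma_i)_{i\in\cI}$ and the polyhedron $\mathcal P$ of points $w=(\omega,w_0,\tau,\sigma)$ with
\[
w_0=1,\qquad1-K\tau\ge\tilde f(\omega),\qquad1-K\sigma_i=b_i(\omega).
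\]
Minimize over $\mathcal P$ the function
\[
G_t(w)=\tfrac12\|w\|^2+[1-K\tau]_++\sum_{i\in\cI}\Bigl[1-K\sigma_i-\sum_{j:(i,j)\in\cM}x_{ij}(t)u_j\Bigr]_+ .
\]
Its partial minimum over $(w_0,\tau,\sigma)$ is convex in $\omega$. On $B$, this differs from \eqref{eq:ideal} plus $\frac12$ by at most
$\sup_B|f-\tilde f|+\sup_B(\tilde f^2+\sum_ib_i^2)/(2K^2)$.
By the fact above, for suitable $\tilde f$ and $K$ the minimizing $\omega$ changes by at most $\eta/2$, for all $t$.

\emph{An SVM instance.} Given $w_0=1$, a constraint $c^\top w\le b$ reads $(b+1)w_0-c^\top w\ge1$. Hence $\mathcal P=\{w_0=1,\ c_l^\top w\ge1\text{ for all }l\}$ for finitely many vectors $c_l$. The function
\[
A(w)=2[1-w_0]_++[1+w_0]_+-2+\sum_l[1-c_l^\top w]_+
\]
vanishes on $\mathcal P$ and is at least $|w_0-1|+\sum_l[1-c_l^\top w]_+$. By Hoffman's error bound \cite{hoffman}, $A(w)\ge c_0\,\mathrm{dist}(w,\mathcal P)$ for some $c_0>0$.

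The minimizers of $G_t+NA$ and their projections onto $\mathcal P$ lie in a ball independent of $t$ and $N$, because $G_t+NA\ge\frac12\|w\|^2$ and $A$ vanishes on $\mathcal P$. On that ball the $G_t$ are uniformly Lipschitz. For a large integer $N$, projecting onto $\mathcal P$ would thus improve any minimizer outside $\mathcal P$. So $G_t+NA$ has the same minimizer as the constrained problem.

Up to a constant, $G_t+NA=\frac12\|w\|^2+\sum_{i=1}^{n_0}[1-x_i^\top w]_+$ for rows $x_i$ that depend on $t$ exactly at the positions in $\cM$. This is an SVM instance with labels $+1$ and $\lambda=1/n_0$. (Negating a row together with its label produces both classes, if desired.)

\emph{A logistic instance.} Add a coordinate $w_*$ with penalty $\frac12w_*^2$. Replace each hinge term by
\[
\tfrac1{K'}\log\bigl(1+\exp(-K'(x_i^\top w-w_*/\log2))\bigr),
\]
which differs from it by at most $(\log2)/K'+|w_*/\log2-1|$. Add $N'$ copies of
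$\frac1{K'}[2\log(1+e^{-w_*})+\log(1+e^{w_*})]$,
a coercive function whose unique minimizer is $\log2$. For fixed $K'$ and $N'\to\infty$, the optimal $w_*$ tends to $\log2$ uniformly in $t$. Choosing $K'$ and then $N'$ large therefore moves the other coordinates of the minimizer by at most $\eta/2$, again by the fact above. The result is a logistic instance with $n=n_0+3N'$ and $\lambda=K'/n$, whose intervals have been multiplied by $K'$.

\emph{The radius.} In both instances the loss is $1$-Lipschitz, $|a_i|\le1/n$, and $\delta_{ij}\le n\lambda$. By \eqref{eq:basekkt}, the weights of the incomplete columns are at most $U=2+M/2$ in absolute value. The two left-hand sides in \eqref{eq:gapparts} are therefore at most $\lambda MU$ and $\lambda(MU+M^2/2)$. Hence $R_*^2\le4MU+M^2\le11M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Dividing $X$ by $c$ and $\lambda$ by $c^2$ multiplies $\cW^*$ and $R_*$ by $c$. So we may assume $\Lambda=\theta:=1/(48r)$ and $\eta\le1$. In \eqref{eq:base} take $\gamma=1$, all intervals $[0,1]$, and $x^0_{ij}=1/2$. Fix a spanning forest and one root column in each component. There remain $r$ non-root vertices. We claim that every choice of
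\begin{equation}\label{eq:targets}
u_j\in[1,1+\theta]\quad(j\text{ not a root}),\qquad v_i\in[\tfrac14-\theta,\tfrac14]\quad(i\in\cI)
\end{equation}
is attained by some $p(t)$.

Put $\beta_i=2v_i\in[\frac14,\frac12]$. Give the non-root vertices the demands $\nu_i=\beta_i(\frac14-v_i)$ and $\nu_j=2u_j(u_j-1)$, which lie in $[0,3\theta]$. Working from the leaves toward the roots, assign numbers $\varphi_e$ to the forest edges so that their sum at each non-root vertex is its demand. Each $\varphi_e$ is a signed sum of distinct demands, and so is the resulting sum $\nu_j$ at a root $j$. All these numbers are thus at most $3r\theta=1/16$ in absolute value.

At a root set $u_j=(1+\sqrt{1+2\nu_j})/2\ge1/2$, so that again $\nu_j=2u_j(u_j-1)$. Let $E_{ij}=\varphi_{ij}/(\beta_iu_j)$ on the forest and $E_{ij}=0$ elsewhere. Then $|E_{ij}|\le1/2$, so $E$ comes from an imputation. By construction $(Eu)_i=\frac14-v_i$ and $E^\top\beta=2(u-\one)$. Every hinge argument in \eqref{eq:base} is zero and \eqref{eq:basekkt} holds, which proves the claim.

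Let $\xi(p)\in[0,1]^r$ have the coordinates $(u_j-1)/\theta$ and $(\frac14-v_i)/\theta$ for the non-root vertices, clipped to $[0,1]$. By the claim, $\xi(p(Q))=[0,1]^r$. The map $\Psi=\Phi\circ\xi$ is bounded and $1$-Lipschitz, and $\Psi(p(Q))=\Phi([0,1]^r)$. Lemma~\ref{lm:simulate} gives the required instances, with $R_*\le4M\le192r^3\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:iff}]
Theorem~\ref{th:universal} shows that (iii) implies (i) and (ii). Under (i) or (ii), Lemma~\ref{lm:scale} and Theorem~\ref{th:shape} write the approximating sets as images of $[0,1]^r$ under maps with a common Lipschitz constant. These maps are uniformly bounded because their images converge. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly. The limit is Lipschitz and has image $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For (a) and (b), put $\gamma=128M\epsilon\le1$ and $p^0=(0,\frac\gamma4\one)$. Apply Lemma~\ref{lm:simulate} with
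\[
k=1,\qquad\Psi(p)=[\gamma/8-\|p-p^0\|]_+,\qquad\eta=\gamma/32,
\]
and let the test input be the unit vector of the coordinate $z$. When $E=0$, conditions \eqref{eq:basekkt} hold with $p=p^0$ and $\beta=\frac12\one$. So the upper endpoint of the prediction interval is at least $3\gamma/32$. The tolerance is $\epsilon R_*\le\gamma/32$. A successful list therefore contains some $t$ with $z(t)\ge\gamma/16$, and hence $\Psi(p(t))>0$.

For such $t$ we have $\|p(t)-p^0\|<\gamma/8$, so $\beta_i=2v_i/\gamma\in(\frac14,\frac34)$ for all $i$. Thus every hinge argument in \eqref{eq:base} vanishes, and
\begin{equation}\label{eq:hit}
|u_j-1|<\gamma/8,\qquad|(E^\top\beta)_j|<\gamma/4,\qquad|(Eu)_i|<\gamma^2/8 .
\end{equation}

(a) Take all intervals $[0,1]$ and $x^0=0$. Then $E_{ij}=t_{ij}\ge0$ and $u_j>7/8$, so \eqref{eq:hit} forces $t\in[0,\gamma^2)^\cM$. A union bound gives $\frac12\le T\kappa\gamma^{2M}$.

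(b) Fix a spanning forest $S$. Give its edges the interval $[0,1]$ and all other edges the interval $[0,\gamma^2]$. Draw $x^0$ uniformly from $[0,1]^S$, with $x^0_e=0$ outside $S$. By \eqref{eq:hit}, the numbers $\beta_iE_{ij}u_j$, $(i,j)\in S$, have sum $O(\gamma)$ at every vertex. Removing leaves one at a time shows that each of them is $O(\gamma)$. Hence $E_e=O(\gamma)$ for all $e\in S$. Since $u_j=1+O(\gamma)$, the last inequality in \eqref{eq:hit} then gives
\[
\sum_{j:(i,j)\in S}E_{ij}=O(\gamma^2)\qquad(i\in\cI).
\]
For fixed $t$, these conditions on $E$ confine $x^0$ to a set of volume $O(\gamma^{r-m}\gamma^{2m})$. The design is independent of $x^0$. So for some $x^0$ its success probability is $O(T\gamma^{r+m})$.

(c) Let $L=\lfloor1/(1536r^3\epsilon)\rfloor$. Divide $[0,1]^r$ into $k=L^r$ equal cubes with centers $\xi_l$, and put
\[
\Phi_l(\xi)=\bigl[\tfrac1{2L}-\|\xi-\xi_l\|_\infty\bigr]_+\qquad(l=1,\dots,k).
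\]
On each cube only one coordinate of $\Phi$ is nonzero, so $\mathrm{Lip}(\Phi)\le1$. Apply Theorem~\ref{th:universal} with $\Lambda=1$ and $\eta=1/(8L)$. Then $\epsilon R_*\le1/(8L)$. For the test input selecting coordinate $l$, the upper endpoint is at least $3/(8L)$, so success requires a model whose $l$-th coordinate is at least $1/(4L)$. Each model in $\cW^*$ has at most one such coordinate among the $k$. Summing the $k$ success probabilities gives $T\ge L^r/2$.
\end{proof}

\end{document}
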